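# Near-Optimal Finite-Time Regret for Differentially Private Matroid Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a matroid bandit, a learner repeatedly selects a basis of $K$ arms out of $L$ and observes their rewards. Under $\varepsilon$-differential privacy, Chandak, Hu and Hegde (2023) obtained regret $O(L\ln(n)/\Delta+LK\ln(n)\min\{K,\ln n\}/\varepsilon)$ over $n$ rounds, where $\Delta$ is the smallest gap. We give an anytime, polynomial-time algorithm for every matroid with regret

$$O(Lh\ln n)+\tilde O\left(L\min\left\{\frac h\Delta,\sqrt{\frac{Kh}{\varepsilon}}\right\}+\frac{K^2}{\varepsilon}\right),\qquad h=\frac1{\min\{\Delta,\varepsilon\}},$$

where $\tilde O$ hides two logarithms that depend on neither $n$ nor $\Delta$. We prove a lower bound with the same three terms. When $\varepsilon\le\Delta$, the product $LK$ is thus replaced by $L\min\{1/\Delta,\sqrt K\}+K^2$, and this dependence is optimal even for independent Bernoulli arms. The algorithm privately detects the few arms that improve its current basis long before it could privately estimate all the others.

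## 1 Introduction

We consider the stochastic matroid bandits of Kveton et al. (2014) under differential privacy. A typical application recommends a diverse list of $K$ items to each arriving user. All $K$ responses belong to that user, so later recommendations must conceal them jointly.

Chandak et al. (2023) achieve this by giving each played arm a privacy budget of $\varepsilon/K$. Each sub-optimal arm then contributes a term of order at least $K\ln(n)/\varepsilon$ to their bound, and they conjectured that a total cost of $LK\ln(n)/\varepsilon$ is necessary. We determine how the finite-time regret depends on $L$, $K$, $\Delta$ and $\varepsilon$ together.

The following informal calculation, for $\varepsilon\le\Delta$, explains the answer. Privately labelling all $L$ arms as good or bad takes about $L/\varepsilon$ rounds, however many are observed per round. Exploring $r$ arms per round during this period costs $r$ per round. It also reveals improvements of size $1/r$, which leaves an exploitation loss of $K/r$ per round. The losses balance at $r=\sqrt K$.

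Our contributions are as follows.

1. We propose `DPSA-MAT` (Differentially Private Screening and Auditing for Matroid Bandits) and prove the bound in the abstract (Theorem 2). The algorithm needs neither the horizon nor the gaps, and it allows arbitrary dependence among arms.
2. We give a regret decomposition for bases that are optimistic on some arms and pessimistic on the rest (Section 4.3). It lets the number of explored arms vary with the accuracy reached, on any matroid.
3. We prove a finite-time lower bound (Theorem 3). It matches the $\ln n$ term up to a universal constant and the other terms up to a factor $O(\ln^2(L/\varepsilon))$. It contains a term $L\sqrt{K/(\varepsilon\Delta)}$ in which the rank, the gap and the privacy budget interact.

## 2 Differentially Private Matroid Bandits

### 2.1 Matroid Bandits

Let $(E,\mathcal I)$ be a matroid of rank $K\ge1$ on $L>K$ arms. Loops can never be played, so we assume there are none. The reward vectors $w_t\in[0,1]^E$ are i.i.d. over time with mean $\mu$. As in Kveton et al. (2014), their coordinates may be dependent. In round $t$ the learner plays a basis $A^t$ and sees $w_t(e)$ for $e\in A^t$.

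Write $x(S)=\sum_{e\in S}x_e$. We assume that the basis $A^*$ maximizing $\mu$ is unique. The regret is

$$R_n=\sum_{t=1}^n\mathbb E[\mu(A^*)-\mu(A^t)].$$

For $e\notin A^*$, let

$$\Delta_e=\min\{\mu_a-\mu_e: a\in A^*,\ A^*-a+e\text{ is a basis}\}>0.$$

Set $\Delta=\min_{e\notin A^*}\Delta_e$, and $\Delta_e=0$ for $e\in A^*$. For $e\notin A^*$, our $\Delta_e$ is at least the gap $\Delta_{e,\min}$ of Chandak et al. (2023).

For an independent set $X$, let $\mathrm{Gr}(x;X)$ be the basis obtained by extending $X$ greedily in decreasing order of $x$, with a fixed tie-breaking order. Put $\mathrm{Gr}(x)=\mathrm{Gr}(x;\varnothing)$ and $E_z(x)=\{f:x_f\ge z\}$. We use these standard properties.

**Fact 1 (Greedy algorithm).** The basis $P=\mathrm{Gr}(x;X)$ maximizes $x$ among bases containing $X$, and $P\subseteq X\cup\mathrm{Gr}(x)$. For every $z$, the set $X\cup(P\cap E_z(x))$ spans $X\cup E_z(x)$.

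### 2.2 Differential Privacy

**Definition 1.** An algorithm is $\varepsilon$-DP if, for every $n$, replacing one entire vector in a fixed reward sequence changes the probability of any set of action sequences $(A^1,\dots,A^n)$ by a factor of at most $e^\varepsilon$.

Each occurrence of $\mathrm{Lap}(b)$ denotes a fresh Laplace variable of scale $b$.

**Fact 2 (see Dwork & Roth, 2014, Section 3.3).** Adding $\mathrm{Lap}(b)$ to each coordinate of a statistic with $\ell_1$-sensitivity $\sigma$ is $(\sigma/b)$-DP. If several scores each have sensitivity $\sigma$, reporting the maximizer after adding $\mathrm{Lap}(b)$ to each is $(2\sigma/b)$-DP. The latter follows by shifting the winner's noise by $2\sigma$.

## 3 Related Works

Kveton et al. (2014) proved the optimal non-private rate $L\ln(n)/\Delta$, and Talebi & Proutiere (2016) found the exact asymptotic constant. For private bandits with $K=1$, the optimal rate is $L\ln(n)(1/\Delta+1/\varepsilon)$ (Shariff & Sheffet, 2018; Sajed & Sheffet, 2019). Azize et al. (2025) identified the constant for Bernoulli rewards. Cesari & Colomboni (2026) settled the gap-dependent rate for private full-information learning with one action per round.

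Chen et al. (2020) studied private semi-bandits with general action sets and obtained a privacy term $\tilde O(LK\ln^3(n)/\varepsilon)$. The closest work is Chandak et al. (2023), whose Theorems 2 and 4 we improve. Tao et al. (2025) study private matroid bandits for network design in the central and local models.

We borrow several ideas.

- Delayed updates on fresh data come from Sajed & Sheffet (2019) and Hu et al. (2021). Our background update is essentially that of Chandak et al. (2023).
- Spending the privacy budget on one observed arm appears in Chen et al. (2020).
- Exploring by exchanges around a leading basis appears in Talebi & Proutiere (2016).
- Repeated private selection is the peeling, or private greedy, method of Bhaskar et al. (2010) and Gupta et al. (2010).

**Table 1: Regret bounds when $\varepsilon\le\Delta$.**

| Result | Regret |
|---|---|
| Chandak et al. (2023) | $O(LK\ln(n)\min\{K,\ln n\}/\varepsilon)$ |
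| Theorem 2 | $O(L\ln(n)/\varepsilon)+\tilde O\big((L\min\{1/\Delta,\sqrt K\}+K^2)/\varepsilon\big)$ |
| Theorem 3 | $\Omega\big((L\ln n+L\min\{1/\Delta,\sqrt K\}+K^2)/\varepsilon\big)$ |

## 4 Algorithm and Analysis

We assume $0<\varepsilon\le K$. For a larger budget, run the algorithm with $\varepsilon=K$. Define

$$h(x)=\frac1{\min\{x,\varepsilon\}},\qquad \psi(x)=\min\left\{\frac{h(x)}x,\ \sqrt{\frac{Kh(x)}\varepsilon},\ \frac K\varepsilon\right\},$$

and let $\eta=\varepsilon/K$, $J=\lceil\log_2(1/\eta)\rceil$ and $D=2L/\eta\ge4$. For levels $j=0,\dots,J$, set

$$\delta_j=2^{J-j}\eta,\qquad s_j=\varepsilon h(\delta_j),\qquad \rho_j=\min\{2,\delta_j\sqrt{K/s_j}\},\qquad r_j=K\delta_j/\rho_j .$$

A test at level $j$ estimates up to $\lceil r_j\rceil$ arms to coarse accuracy $\rho_j$, and up to $\lceil s_j\rceil$ of them to fine accuracy $\delta_j$. Note that

$$1\le\delta_0<2,\quad 1\le s_j\le K,\quad r_j\ge1,\quad \delta_j\le\rho_j,\quad \rho_j\le\rho_{j-1}\le3\rho_j,\quad \rho_J=\eta.$$

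The algorithm runs in epochs $k=0,1,\dots$. Epoch $k$ uses

$$n_k=D^{2^{k+3}},\quad \lambda=\lambda_k=5\ln n_k,\quad N_j=\left\lceil\frac{48\lambda s_j}{\varepsilon\delta_j}\right\rceil,\quad H=N_J=\left\lceil\frac{48\lambda}{\eta^2}\right\rceil .$$

Thus $48\lambda/\delta_j^2\le N_j\le49\lambda s_j/(\varepsilon\delta_j)$ and $N_j\le N_{j+1}\le4N_j$.

Each arm has an index $v_e$, a buffer $\mathcal T_e$ and a counter $i_e$. Every epoch starts with empty buffers and zero counters. A **background update** acts on each arm with $|\mathcal T_e|\ge4^{i_e}H$. It sets

$$v_e\leftarrow\frac{\sum\mathcal T_e+\mathrm{Lap}(2/\eta)}{|\mathcal T_e|}+2^{-i_e}\eta,$$

then increments $i_e$ and empties $\mathcal T_e$.

The **exchange threshold** of $e$ under a vector $x$ is

$$\theta_e(x)=\max\{z:e\in\operatorname{span}E_z(x)\}.$$

We write $\mathrm{clip}$ for projection onto $[0,1]$.

### 4.1 Private Screening

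Epoch 0 is Algorithm 1. It maintains lower estimates $\ell_e$ and levels $j_e$. An arm is *mature* if $j_e=J$.

**Algorithm 1: Screening.** Initialize $\ell_e=0$, $v_e=1+3\delta_0$ and $j_e=0$. Repeat the following *phase*.

1. Let $A=\mathrm{Gr}(v)$, and let $G$ be its set of mature arms. If $G=A$, stop and output $\tau_e=\theta_e(v)-5\eta$ for all $e$. Also output $v^0$, where $v^0_e=v_e$ for mature arms and $v^0_e=-1$ for the others.
2. For $1\le j\le J$, let $A_j=\{e\in A:j_e=j-1\}$. Choose $j$ maximizing $\rho_j\min\{|A_j|,r_j\}$. Let $X$ consist of the first $\min\{|A_j|,\lceil r_j\rceil\}$ arms of $A_j$.
3. Play $\mathrm{Gr}(\ell;G\cup X)$ for $N_j$ rounds. Append the observations of arms in $G$ to their buffers. For $e\in X$, let $\hat w_e$ be its average reward in these rounds.
4. For $e\in X$, release $c_e=\mathrm{clip}\big(\hat w_e+\mathrm{Lap}(4|X|/(\varepsilon N_j))\big)$.
5. Set $Y=X$ and $\beta=12\lceil s_j\rceil/(\varepsilon N_j)$. Repeat $\min\{\lceil s_j\rceil,|X|\}$ times:
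   - Pick $f=\arg\max_{e\in Y}\{\hat w_e-\theta_e(\ell)+\mathrm{Lap}(\beta)\}$ and remove it from $Y$.
   - Release $m_f=\mathrm{clip}(\hat w_f+\mathrm{Lap}(\beta))$ and record $g_f=m_f-\theta_f(\ell)$.
   - Set $\ell_f\leftarrow\max\{\ell_f,m_f-\delta_j\}$.
6. Let $g$ be the smallest $g_f$ of this phase. If $Y\ne\varnothing$ and $g>2\delta_j$, the phase is *stalled*. Otherwise it is *complete*, and for each $e\in X$ we set $j_e\leftarrow j$ and
$$v_e\leftarrow\min\{b_e,c_e+\rho_j\}+3\delta_j,\qquad b_e=\begin{cases}m_e+\delta_j,&e\notin Y,\\ \theta_e(\ell)+g+3\delta_j,&e\in Y.\end{cases}$$
7. Perform a background update.

### 4.2 Private Auditing

Screening runs only once, so its failure probability does not decrease with $n$. Each later epoch therefore rechecks the arms individually.

**Algorithm 2: `DPSA-MAT`.** Run Algorithm 1. Then, for $k=1,2,\dots$, run the following epoch for exactly $n_k$ rounds.

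1. Set $v=v^0$. Audit the arms one after another, once each.
2. In every round, play $P=\mathrm{Gr}(v;\{e\})$ if $e$ is under audit, and $P=\mathrm{Gr}(v)$ if all audits have ended. Buffer the observations of $P\cap\mathrm{Gr}(v)$ and perform a background update.
3. The audit of $e$ consists of batches $j=0,1,\dots$ of $N_j$ rounds. After batch $j$, release $u=\hat w_e+\mathrm{Lap}(2/(\varepsilon N_j))+\delta_j$, where $\hat w_e$ is the batch average. If $u<\tau_e$ or $j=J$, end the audit, set $v_e\leftarrow u$ and $i_e\leftarrow0$, and empty $\mathcal T_e$.

Each round needs polynomially many operations and independence queries.

**Theorem 1.** Algorithm 2 is $\varepsilon$-differentially private.

*Proof.* Consider the transcript of all noisy releases, including the picked arms. Earlier releases determine the actions, the thresholds, and which observations enter the next release. For a fixed transcript, its density is therefore a product of conditional densities, and changing $w_t$ affects only the factors that use round $t$.

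Round $t$ enters at most $K$ buffer releases, each costing $\eta/2$, for a total of $\varepsilon/2$. It also enters at most one audit batch or screening test. An audit batch costs $\varepsilon/2$. In a screening test, Fact 2 shows that Step 4 costs $\varepsilon/4$ and Step 5 costs at most $3\lceil s_j\rceil/(N_j\beta)=\varepsilon/4$. The density ratio is thus at most $e^\varepsilon$, and the actions are a function of the transcript. □

**Theorem 2.** There is a universal constant $C$ such that, for every matroid, environment and $n\ge1$, Algorithm 2 satisfies

$$R_n\le C\sum_{e\notin A^*}\frac{\ln(2Kn)}{\min\{\Delta_e,\varepsilon\}}+CJ\ln(D)\left((L-K)\psi(\Delta)+\frac{K^2}\varepsilon\right).$$

The bound also holds with $(L-K)\psi(\Delta)$ replaced by $\sum_{e\notin A^*}\big(\sqrt K/\varepsilon+(K/\varepsilon)^{2/3}\Delta_e^{-1/3}\big)$.

**Discussion.** The privacy term of Chandak et al. (2023) is $(L-K)K\min\{K,\ln(Kn)\}\ln(Kn)/\varepsilon$. Our improvement is polynomial in $K$ already at polynomial horizons. For example, if $L=K^2$ and $\varepsilon\le\Delta$, their $\tilde O(K^3/\varepsilon)$ becomes $\tilde O(K^{5/2}/\varepsilon)$, and it becomes $\tilde O(K^2/\varepsilon)$ for constant gaps.

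Since $\psi\le K/\varepsilon$, our bound is at most a constant times theirs whenever $L\ge2K$, $K\ge J$ and $n\ge D$. Outside this range, our horizon-free term can be larger at short horizons. Letting $n\to\infty$ rules out their conjectured lower bound. At $\varepsilon=K$ we have $J=0$ and recover the non-private rate.

### 4.3 Regret Decomposition

Let $\Phi(x)=x(\mathrm{Gr}(x))$.

**Lemma 1.**

1. $\theta_e(x)\ge x_e$, the map $\theta_e$ is nondecreasing, and $\theta_e(\mu)=\mu_e+\Delta_e$.
2. If $x\ge\mu$ on $A^*$, then $\theta(x)\ge\theta(\mu)$, and $x_e\ge\mu_e+\Delta_e$ for all $e\in\mathrm{Gr}(x)$. If $x\le\mu+c$ on $\mathrm{Gr}(x)$, then $\theta(x)\le\theta(\mu)+c$.
3. If $x\ge0$, $A$ is a basis and $X\subseteq A$, then $x(\mathrm{Gr}(x;X)\setminus X)\ge\sum_{e\in A\setminus X}\theta_e(x)$.
4. If $x\ge0$, raising $x_e$ to $y>\theta_e(x)$ increases $\Phi(x)$ by $y-\theta_e(x)$.

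*Proof.* The first two claims of (1) follow from the definition. By Fact 1, $E_z(x)$ and $\mathrm{Gr}(x)\cap E_z(x)$ have the same span. Hence $\theta_e(x)=x_e$ on $\mathrm{Gr}(x)$. For any other $e$, the threshold is the minimum of $x$ over the other elements of the circuit in $\mathrm{Gr}(x)+e$. This gives the rest of (1). Applying the equality of spans to $\mu$ and to $x$, respectively, gives the two parts of (2).

For (3), the number of elements of $\mathrm{Gr}(x;X)\setminus X$ with weight at least $z$ is $\operatorname{rank}(X\cup E_z(x))-|X|$. This is at least $|\{e\in A\setminus X:\theta_e(x)\ge z\}|$, because $A$ is independent. Integrate over $z>0$.

For (4), write $\Phi(x)=\int_0^\infty\operatorname{rank}E_z(x)\,dz$. The integrand increases by one exactly for $z\in(\theta_e(x),y]$. □

**Lemma 2.** Let $A=\mathrm{Gr}(v)$.

(a) Suppose $0\le\ell\le\mu\le v$. Partition $A$ into $G,X,Z$, and let $P=\mathrm{Gr}(\ell;G\cup X)$. Then

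$$\mu(A^*)-\mu(P)\le\sum_{f\in G\setminus A^*}(v_f-\mu_f)+\sum_{f\in X}(v_f-\mu_f)+\sum_{f\in Z}(v_f-\theta_f(\ell)).$$

(b) Suppose $v\ge\mu$ on $A^*$ and $v\le\mu+5\eta$ on $A$. Let $P=\mathrm{Gr}(v;\{e\})$. Then

$$\mu(A^*)-\mu(P)\le\sum_{f\in(P\cap A)\setminus A^*}(v_f-\mu_f)+\mathbb 1\{e\notin A^*\}(\Delta_e+5\eta).$$

For $P=A$, the sum alone is an upper bound, and only $v\ge\mu$ on $A^*$ is needed.

*Proof.* Optimality of $A$ gives $v(A\setminus A^*)\ge v(A^*\setminus A)\ge\mu(A^*\setminus A)$, which proves the last sentence. Under (a), it also gives $\mu(A^*)\le\mu(G\cap A^*)+v(A\setminus(G\cap A^*))$. Lemma 1(3) gives $\mu(P)\ge\mu(G\cup X)+\sum_{f\in Z}\theta_f(\ell)$. Subtracting proves (a).

For (b), let $B=A^*$ if $e\in A^*$. Otherwise let $B=A^*-a+e$, where $a$ attains $\Delta_e$. Since $e\in B$, we have $v(P)\ge v(B)$ and $B\setminus P\subseteq A^*$. Therefore

$$\mu(B)-\mu(P)\le\sum_{f\in P\setminus B}(v_f-\mu_f).$$

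Here $P\setminus B\subseteq P\cap A$, and $v\ge\mu$ on $A$ by Lemma 1(2). The only optimal arm that can occur in the sum is $a$, which contributes at most $5\eta$. □

We call the sum of $v_f-\mu_f$ over the sub-optimal arms buffered in a round the *background charge*. It is the first sum in both parts of Lemma 2. Appendix A bounds all the terms and proves Theorem 2.

## 5 Regret Lower Bound

**Theorem 3.** Consider the partition matroid whose bases take one arm from each of $K$ blocks of even size $L/K\ge4$. Let $\varepsilon\le1$, $\Delta\le1/8$ and $n\ge(L/(\varepsilon\Delta))^6$. For every $\varepsilon$-DP algorithm, there is an environment with Bernoulli marginals and all gaps at least $\Delta$ on which

$$R_n\ge c\left(Lh(\Delta)\ln n+L\psi(\Delta)+\frac{K^2}\varepsilon\right),$$

where $c>0$ is universal. If $\varepsilon\le\Delta$, the arms can be taken independent.

**Discussion.** The algorithm may know both $n$ and $\Delta$. For the middle term, we hide one slightly better arm in each block among many arms, half of which are costly. The learner must either postpone its search or conduct it before privacy allows the costly arms to be avoided. The proof is in Appendix B.

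## 6 Conclusions and Future Directions

In the range of Theorem 3, we have determined the optimal regret of private matroid bandits with gaps at least $\Delta$, up to a factor $O(J\ln D)$ on the horizon-free terms. Removing that factor remains open. When $\Delta<\varepsilon$, our proof of the middle lower-bound term can use dependence among arms, so independent arms may admit a better rate there. We have not optimized constants or evaluated the algorithm empirically.

# Appendices

## A Regret Analysis of Algorithm 2

### A.1 Concentration and the background charge

We first show that screening always ends within $n_0$ rounds. There are at most $LJ$ complete phases. By Lemma 1(4), a stalled phase at level $j$ increases $\Phi(\ell)$ by more than $s_j\delta_j\ge\eta$. Clipping ensures $\Phi(\ell)\le K$. So there are at most $LJ+K/\eta\le D$ phases. Since $1/\eta\le D/4$, their total length is at most $DH\le123D^3\ln D\le D^8=n_0$.

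Within an epoch, each arm has two observation streams: the buffered observations, and those used in screening tests or audits. Membership is decided before the reward is drawn, so each stream is an initial segment of an i.i.d. sequence. Call the epoch *good* if:

- every $\mathrm{Lap}(b)$ drawn has magnitude at most $b\lambda$;
- every block of $m$ consecutive observations in a stream, for every $m$, has average within $\sqrt{\lambda/m}$ of the arm's mean.

There are at most $4K^2n_k+2Ln_k^2\le n_k^3$ conditions. Each fails with probability at most $e^{-\lambda}$, by the Laplace tail and Hoeffding's inequality. Given the past, epoch $k$ is therefore good with probability at least $1-n_k^{-2}$. The expected regret incurred during epoch $k$ when it is not good is at most $K/n_k\le1$.

Substituting the parameters gives the following in a good epoch.

- **Screening at level $j$.** Each sampling error and each $\mathrm{Lap}(\beta)$ has magnitude at most $\delta_j/2$, so $|m_f-\mu_f|\le\delta_j$. Also $|c_e-\mu_e|\le\rho_j$. For $\rho_j=2$ this follows from clipping. Otherwise $r_j=\sqrt{Ks_j}$, and the noise in Step 4 has magnitude at most $r_j\delta_j/(6s_j)=\rho_j/6$.
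- **Audit batch $j$.** We have $\mu_e\le u\le\mu_e+2\delta_j$.
- **Background update from counter $i$.** The new index satisfies $\mu_e\le v_e\le\mu_e+2^{1-i}\eta$.

**Lemma 3.** In a good epoch, fix $e\notin A^*$. Consider the rounds in which $e$ is buffered, $v\ge\mu$ on $A^*$, and either $i_e\ge1$ or $v_e\le\mu_e+5\eta$. The sum of $v_e-\mu_e$ over these rounds is $O(\lambda/\Delta_e)$.

*Proof.* Buffered arms lie in $\mathrm{Gr}(v)$. By Lemma 1(2), such a round with $i_e=i$ has $\Delta_e\le v_e-\mu_e\le5\eta2^{-i}$. Since phases last at most $H$ rounds, a buffer with counter $i$ holds at most $2\cdot4^iH$ observations. The counter is reset at most once within the epoch. The sum is thus at most

$$2\sum_{i:\,2^i\le5\eta/\Delta_e}10H\eta2^i\le\frac{200H\eta^2}{\Delta_e}=O(\lambda/\Delta_e).\qquad\square$$

### A.2 Screening

Throughout this subsection, epoch 0 is good.

**Lemma 4.** At the start of every phase, every arm satisfies

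$$0\le\ell_e\le\mu_e\le v_e\le\min\{\mu_e+5\rho_{j_e},\ \theta_e(\ell)+8\delta_{j_e}\}.$$

At termination, every optimal arm is mature and $\theta_e(\mu)-5\eta\le\tau_e\le\theta_e(\mu)$ for all $e$.

*Proof.* The inequalities hold initially. The vector $\ell$ only increases and stays below $\mu$, so $\theta(\ell)$ only increases.

Consider a complete phase at level $j$, and write $\delta=\delta_j$. We claim that each $e\in X$ satisfies

$$\mu_e\le b_e\le\theta_e(\ell)+5\delta.\tag{1}$$

For a picked arm, $\mu_e\le m_e+\delta\le\ell_e+2\delta$. For an unpicked arm, consider the moment when the arm $f$ with $g_f=g$ was picked. Comparing the two noisy scores at that moment gives

$$\mu_e-\theta_e(\ell)\le\mu_f-\theta_f(\ell)+2\delta\le g+3\delta.$$

Thresholds only increase afterwards, and $g\le2\delta$. This proves (1). Consequently,

$$\mu_e+3\delta\le v_e\le\min\{\mu_e+5\rho_j,\ \theta_e(\ell)+8\delta\}.$$

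Background updates affect only mature arms. They give $\mu_e\le v_e\le\mu_e+2\eta\le\theta_e(\ell)+7\eta$, by (1) at level $J$. This completes the induction.

At termination, $v\le\mu+5\eta$ on $\mathrm{Gr}(v)$, so Lemma 1(2) gives $\theta(\mu)\le\theta(v)\le\theta(\mu)+5\eta$. This proves the claim about $\tau$. An immature arm has $\theta_e(v)\ge v_e\ge\mu_e+3\delta_{j_e}\ge\mu_e+6\eta$. Hence $\theta_e(\mu)>\mu_e$, and the arm is sub-optimal. □

The next lemma shows that the chosen level accounts for the uncertainty at all levels.

**Lemma 5.** Let $Q$ be the maximum in Step 2 of Algorithm 1. Then $\sum_{i=1}^J|A_i|\delta_i\le8Q$.

*Proof.* Levels with $\delta_i\le Q/K$ contribute at most $Q$ in total. Any other nonempty level has $\rho_ir_i=K\delta_i>Q$, and therefore $\rho_i|A_i|\le Q$. It follows that $|A_i|\delta_i\le Qr_i/K$ and $Q/K<\delta_i\le Q$. There are at most $1+\log_2K$ such levels, and

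$$r_i/K\le\delta_i/2+K^{-1/2}+\sqrt{\eta/\delta_i}.$$

Over these levels, the three terms sum to at most $1$, $2$ and $4$, respectively. □

**Lemma 6.** Apart from the background charge, the regret of screening is $O\big(J\lambda_0((L-K)\psi(\Delta)+K^2/\varepsilon)\big)$. The replacement stated in Theorem 2 is also valid here.

*Proof.* In a phase at level $j$, we have $Q\le\rho_j|X|$ and $Q\le K\delta_j$. By Lemmas 4 and 5, the last two sums in Lemma 2(a) total at most

$$15\rho_j|X|+128Q\le143\rho_j|X|.$$

Put $\kappa_j=N_j\rho_j$. The phase costs at most $143\kappa_j$ per arm of $X$. Moreover,

$$|X|\le2r_j,\qquad \kappa_j\le98\lambda\psi(\delta_j),\qquad r_j\kappa_j=K\delta_jN_j\le49\lambda Ks_j/\varepsilon.\tag{2}$$

The middle inequality uses $h(\delta_j)\le K/\varepsilon$. We now bound the cost at each level.

*Stalled phases.* At the start of the first phase at level $j$, Lemma 1(3) and Lemmas 4 and 5 give

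$$\mu(A^*)-\Phi(\ell)\le\sum_{e\in A}(v_e-\theta_e(\ell))\le128Q+8K\eta\le136K\delta_j.$$

The potential $\Phi(\ell)$ never decreases and never exceeds $\mu(A^*)$. Each stalled phase at this level raises it by more than $s_j\delta_j$. There are thus at most $136K/s_j$ such phases. By (2), they cost $O(\lambda K^2/\varepsilon)$.

*Optimal arms in complete phases.* An arm is tested in at most one complete phase per level. Since $\psi\le K/\varepsilon$, the optimal arms cost $O(\lambda K^2/\varepsilon)$ per level.

*Sub-optimal arms in complete phases with $\delta_j\ge\Delta/48$.* Here $\psi(\delta_j)\le48^2\psi(\Delta)$, so the cost is $O(\lambda(L-K)\psi(\Delta))$ per level. This case includes level 1.

*Sub-optimal arms at the remaining levels.* Write such a level as $j+1$, where $j\ge1$ and $\delta_j<\Delta/24$. By Lemma 1(2), an arm that leaves a complete phase with $v_e<\theta_e(\mu)$ never again enters $\mathrm{Gr}(v)$ during screening. Call it *discarded*.

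Consider a complete phase at level $j$. A picked sub-optimal arm $f$ receives an index of at most $\mu_f+5\delta_j$, so it is discarded. At the start of the phase, it satisfied $\mu_f+\Delta\le v_f\le\theta_f(\ell)+16\delta_j$. Hence $g\le g_f\le17\delta_j-\Delta$. Every unpicked arm $e$ then receives

$$v_e\le\theta_e(\ell)+g+6\delta_j\le\theta_e(\mu)+23\delta_j-\Delta<\theta_e(\mu),$$

and is discarded too.

A sub-optimal arm can therefore survive only a complete phase that picks $\lceil s_j\rceil$ optimal arms. There are at most $K/s_j$ such phases at level $j$. So at most $2r_jK/s_j$ sub-optimal arms are ever tested at level $j+1$. Since $\kappa_{j+1}\le4\kappa_j$, (2) bounds their cost in complete phases by $O(\lambda K^2/\varepsilon)$. Summing over the $J$ levels proves the first claim.

For the replacement, a sub-optimal arm $e$ tested at level $j$ has $\Delta_e\le v_e-\mu_e\le15\rho_j$. If $\delta_j\ge\varepsilon$, then $\psi(\delta_j)\le\sqrt K/\varepsilon$. Otherwise $\Delta_e\le15\sqrt{K\delta_j^3/\varepsilon}$, and so

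$$\psi(\delta_j)\le\sqrt{K/(\varepsilon\delta_j)}=O\big((K/\varepsilon)^{2/3}\Delta_e^{-1/3}\big).$$

Use these estimates for all sub-optimal arms in complete phases. □

### A.3 Auditing

**Lemma 7.** The expected regret of epoch $k\ge1$ is $O\big(\lambda_k\sum_{e\notin A^*}h(\Delta_e)\big)$.

*Proof.* Each $h(\Delta_e)$ in the sum is at least 1, so by Section A.1 it suffices to consider a good epoch $k$.

Suppose first that epoch 0 was good. Throughout epoch $k$, we have $v\ge\mu$ on $A^*$, and every arm satisfies

$$v_e<\theta_e(\mu)\quad\text{or}\quad v_e\le\mu_e+5\eta.$$

Indeed, Lemma 4 gives these properties initially, and background updates preserve them. An audit ends with $u\ge\mu_e$ and either $u<\tau_e\le\theta_e(\mu)$ or $u\le\mu_e+2\eta$, so it preserves them too.

By Lemma 1(2), $v\le\mu+5\eta$ on $\mathrm{Gr}(v)$. Thus Lemma 2(b) applies, and Lemma 3 bounds the background charge. The remaining cost is $\Delta_e+5\eta$ per round spent auditing a sub-optimal arm $e$.

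If this audit reaches a batch with $7\delta_j<\Delta_e$, it ends there, because

$$u\le\mu_e+2\delta_j<\mu_e+\Delta_e-5\eta\le\tau_e.$$

Its last batch $j$ therefore has $\delta_j\ge\max\{\eta,\Delta_e/14\}$. The batch lengths sum to $O(\lambda h(\delta_j)/\delta_j)$, and $\Delta_e+5\eta\le19\delta_j$. The audit costs $O(\lambda h(\Delta_e))$.

Now suppose that epoch 0 was not good, which has probability at most $D^{-16}$. The audits last at most $L(J+1)H$ rounds, each with regret at most $K$. Afterwards, $\mu\le v\le\mu+4$ on all arms, and the regret is at most the background charge. Each arm is then buffered at most $H$ times with counter zero, and Lemma 3 covers all other charges. The epoch's regret is thus $O(\lambda D^3+\lambda\sum_{e\notin A^*}1/\Delta_e)$. Multiplying by $D^{-16}$ completes the proof. □

*Proof of Theorem 2.* An epoch $k\ge2$ can start by round $n$ only if $n>n_{k-1}$, in which case $\lambda_k\le10\ln n$. The $\lambda_k$ double, so their sum over the epochs that can start is $O(\ln n+\ln D)$. Lemmas 2, 3, 6 and 7 give the theorem with $\ln n+\ln D$ in place of $\ln(2Kn)$.

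If $Kn\le L-K$, the trivial bound $R_n\le Kn$ is covered by the theorem's first term. If $n<K/\varepsilon$, then $J\ge1$ and $R_n\le K^2/\varepsilon$ is covered by the second. In the remaining case, $D\le4Kn^2$, so $\ln D=O(\ln(2Kn))$. □

## B Proof of Theorem 3

The following lemma adapts the coupling bound of Karwa & Vadhan (2018), used for bandits by Shariff & Sheffet (2018).

**Lemma 8.** Fix an $\varepsilon$-DP algorithm with $\varepsilon\le1$, environments $\nu,\nu'$, and an action sequence $\mathbf a=(A^1,\dots,A^t)$. Let $d_s$ be the total variation distance between the laws of $(w(e))_{e\in A^s}$ under $\nu$ and $\nu'$. Then

$$\mathbb P_\nu(\mathbf a)\le\exp\Big(2\varepsilon\sum_{s<t}d_s\Big)\,\mathbb P_{\nu'}(\mathbf a).$$

*Proof.* Given a reward table, the probability of $\mathbf a$ depends only on the entries $w_s(e)$ with $s<t$ and $e\in A^s$. View it as a function $F$ of row $s$ alone. Privacy gives $\sup F\le e^\varepsilon\inf F$. Hence

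$$\mathbb E_\nu F\le\mathbb E_{\nu'}F+d_s(e^\varepsilon-1)\inf F\le e^{2\varepsilon d_s}\mathbb E_{\nu'}F.$$

Change the laws of the independent rows one at a time. □

We also use three standard inequalities:

- $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ for Bernoulli laws;
- the Bretagnolle–Huber inequality $P(F)+Q(F^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$;
- the variational inequality

$$\mathbb E_PU\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^U.\tag{3}$$

It suffices to prove each term of Theorem 3 separately, since the largest is at least a third of their sum.

### B.1 The term $Lh(\Delta)\ln n$

This is the usual one-arm change of measure. Let $\nu$ have independent Bernoulli arms, with one arm of mean $1/2+\Delta$ in each block and all others of mean $1/2$. For a sub-optimal arm $e$, let $\nu_e$ raise its mean to $1/2+2\Delta$. Let $M_e$ count the plays of $e$ in $n$ rounds.

The assumption on $n$ gives $\Delta\sqrt n\ge Lh(\Delta)\ln(n)/6$. We may therefore assume that the regret is at most $\Delta\sqrt n/2$ in all these environments. Then $\mathbb P_\nu(M_e>n/2)$ and $\mathbb P_{\nu_e}(M_e\le n/2)$ are both at most $n^{-1/2}$. The KL chain rule and the Bretagnolle–Huber inequality yield

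$$\mathbb E_\nu M_e\ge\frac{\ln(\sqrt n/4)}{22\Delta^2}.$$

Next, let $x=\ln(n)/(16\varepsilon\Delta)\le n/2$. Lemma 8 gives

$$\mathbb P_\nu(M_e\le x)\le e^{4\varepsilon\Delta x}n^{-1/2}=n^{-1/4}\le1/2.$$

Together these bounds show $\Delta\,\mathbb E_\nu M_e=\Omega(h(\Delta)\ln n)$. Sum over the $L-K\ge3L/4$ sub-optimal arms.

### B.2 The term $K^2/\varepsilon$

This is a form of the packing argument of Hardt & Talwar (2010). Hladík & Tětek (2024) prove a related bound for spanning trees.

Choose one uniformly random arm in each block to have constant reward 1, and give all other arms reward 0. Compare with the experiment in which the same hidden arms are drawn but all rewards are 0. For $t\le\lceil K/(8\varepsilon)\rceil$, Lemma 8 bounds the divergence between the joint laws of the hidden arms and the first $t$ actions by $K/4$.

Let $U$ count the hidden arms in $A^t$. In the comparison experiment, $U$ is binomial with $K$ trials and success probability at most $1/4$. By (3),

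$$\mathbb EU\le K/4+K(e-1)/4\le3K/4.$$

The average regret is therefore at least $K^2/(32\varepsilon)$.

### B.3 The term $L\psi(\Delta)$

**Lemma 9.** Suppose $\Delta\le\delta\le1/8$ and

$$2\delta\le\rho\le\min\left\{1,\ \frac\delta8\sqrt{\frac K{\varepsilon h(\delta)}}\right\}.\tag{4}$$

Then some environment with Bernoulli marginals and all gaps at least $\delta$ has $R_n=\Omega(\rho Lh(\delta)/\delta)$. Its arms are independent if $\rho=1$.

*Proof.* Divide each block into pairs. Independently and uniformly, choose one *bad* arm in each pair and one *special* pair in each block.

In every round, first draw independent Bernoulli rewards, with mean $1/2+\delta$ in special pairs and $1/2$ elsewhere. Then, with probability $\rho$, set the rewards of all bad arms to zero. The best arm of a block is the non-bad arm of its special pair. Every other arm has gap at least $\delta$, and every bad arm has gap at least $\rho/2$.

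Write $h=h(\delta)$, and set

$$N=\left\lceil\frac h{80\delta}\right\rceil,\qquad T=\left\lceil\frac{\rho LN}{K\delta}\right\rceil.$$

Since $h/\delta\ge64$, we have $N\le h/(32\delta)$. Also $8N\le T\le L/(\varepsilon\delta^3)\le n$. Call a pair *heavy* if its arms are played at least $N$ times in total during the first $T$ rounds.

*Step 1: finding the special pairs requires a broad search.* Fix the bad arms and the special pairs of all blocks but one. Let $\mathbb P_p$ be the law when pair $p$ is special in the remaining block. For another pair $q$ in that block, let $F$ be the event that $p$ receives its $N$-th play by round $T$ and before $q$ does.

The event $F$ is decided after at most $2(N-1)<h/(40\delta)$ observations of $p$ or $q$. The feedback laws under $\mathbb P_p$ and $\mathbb P_q$ differ only in rounds that play one of these pairs. In such a round, data processing bounds their total variation distance by $\delta$ and their divergence by $5\delta^2$.

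If $h=1/\varepsilon$, apply Lemma 8 to the action prefixes ending at the $N$-th play of $p$. This gives $\mathbb P_p(F)\le e^{1/20}\mathbb P_q(F)$. If $h=1/\delta$, the histories stopped when $F$ is decided have divergence at most $1/8$, and Pinsker's inequality applies. In both cases, $\mathbb P_p(F)\le\mathbb P_q(F)+1/4$. Therefore

$$\mathbb P_p(p\text{ heavy})\le\mathbb P_p(F)+\mathbb P_p(q\text{ heavy})\le\mathbb P_q(p\text{ heavy})+\mathbb P_p(q\text{ heavy})+\tfrac14.$$

Average over blocks, ordered pairs $p\ne q$, and the other hidden choices. Let $a$ and $b$ be the average probabilities that a special and a non-special pair, respectively, is heavy. We obtain $a\le2b+1/4$.

If $a\le1/2$, the average regret is at least $K\delta(T-N)/2\ge7\rho LN/16$, and we are done. Otherwise $b\ge1/8$, so the expected number of heavy pairs is at least $L/16$.

*Step 2: a broad search cannot avoid the bad arms.* Give a pair sign $-1$ if its more frequently played arm in the first $T$ rounds is bad, and sign $+1$ otherwise. Break ties by a fixed order. Let $U$ be the sum of the signs of the heavy pairs.

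Let $P$ be the joint law of the hidden choices and the first $T$ actions. Let $P_0$ be the corresponding law when rewards are never zeroed. Lemma 8 and (4) give

$$\mathrm{KL}(P\|P_0)\le2\varepsilon\rho(T-1)\le\frac{2\varepsilon\rho^2LN}{K\delta}\le\frac L{1024}.$$

Under $P_0$, the bad arms are independent of the actions. Given the actions, $U$ is then a sum of at most $L/2$ independent uniform signs, so $\ln\mathbb E_{P_0}e^{U/16}\le L/1024$. Applying (3) to $U/16$ gives $\mathbb E_PU\le L/32$.

The expected number of heavy pairs with sign $-1$ is thus at least $(L/16-L/32)/2=L/64$. Each has at least $N/2$ plays of an arm with gap at least $\rho/2$. The average regret is at least $\rho LN/256$, and some choice of the hidden variables attains at least this average. □

To finish, take $\delta=\Delta$ and let $\rho$ be the upper limit in (4). If $\rho\ge2\Delta$, Lemma 9 gives $\Omega(L\psi(\Delta))$. Otherwise $K/\varepsilon<256h(\Delta)$, so $\psi(\Delta)\le16h(\Delta)$ and Section B.1 gives the bound.

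It remains to obtain independent arms when $\varepsilon\le\Delta$. In that case $\psi(\Delta)=\min\{1/\Delta,\sqrt K\}/\varepsilon$. If $K<4096$, Section B.1 again suffices. Otherwise, apply Lemma 9 with $\rho=1$ and $\delta=\max\{\Delta,8/\sqrt K\}$. This gives regret $\Omega(L/(\varepsilon\delta))=\Omega(L\psi(\Delta))$ with independent arms. The environments in Sections B.1 and B.2 also have independent arms, which completes the proof of Theorem 3. □
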